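# Reinforcement Learning Can Miss Subgame Perfection in Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pak and Xu showed that a broad class of reinforcement learning rules leads a fixed group of players to a subgame perfect Nash equilibrium (SPNE) in finite perfect-information games with no ties. This paper shows that their theorem does not extend to a continuum of randomly matched agents. Our example has three players, four moves and common payoffs, and the agents in each role are identical cumulative proportional reinforcement learners. For suitable payoffs and initial propensities, play converges to a Pareto dominated outcome that is not subgame perfect. For every $K$, the parameters can also be chosen so that, with a large finite number $M$ of agents per role, a given agent is unlikely to see the SPNE outcome in the first $M^K$ periods. The example has a sharp threshold: failure is possible if one initial propensity is below one payoff, and the continuum always converges to the SPNE if it is above. We also prove convergence for finite populations, for a continuum when each player's moves are consecutive, and, uniformly in the population size, for a rule that experiments on a calendar schedule.

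Key words: reinforcement learning, extensive-form games, random matching

JEL Classification: C73, D83

## 1 Introduction

Reinforcement learning offers one account of how players who cannot solve a game might come to play its subgame perfect Nash equilibrium (SPNE). Pak and Xu [10] show that two properties of a learning rule suffice in finite perfect-information games satisfying a no indifference condition. A player must keep trying all her actions, and she must increasingly favor those that pay best. Their players are myopic and meet the same opponents in every period. However, the usual justification for myopia is that opponents are drawn at random from a large population. This paper asks how far the convergence theorem extends to that setting.

We show that it extends to every finite population but fails for a continuum. The failure occurs for the cumulative proportional reinforcement (CPR) rule, which is the basic rule of Roth and Erev [11] applied at each node. Laslier and Walliser [9] proved convergence to the SPNE for this rule, and it is one of Pak and Xu's four examples. The failure requires no conflict of interest, no payoff ties, no entry of new agents, and no initial differences among the agents in a role.

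**Example 1.** In the game $\mathscr G^*$ below, nodes $z_1,z_2,z_3,z_4$ belong to players $1,2,1,3$. At $z_k$ the mover either stops ($s_k$) or continues ($c_k$). All three players receive the payoff shown, where
$$0<u_4<u_3<u_2<u_1<u_5 .$$
The unique SPNE is to continue at every node, and it gives everyone the highest payoff.

```
 1 --c1-- 2 --c2-- 1 --c3-- 3 --c4-- u5
 |        |        |        |
 s1       s2       s3       s4
 |        |        |        |
 u1       u2       u3       u4
```

Figure 1: The game $\mathscr G^*$.

The following is an informal account of what goes wrong. Suppose agents initially lean toward stopping at the last three nodes, so that $c_1$ nearly always pays $u_2$. A typical agent in role 1 then plays $c_1$ in period $t$ with probability about $t^{-1+u_2/u_1}$. But if $\theta_1$ is the initial propensity of $s_1$, a share of about $t^{-\theta_1/u_2}$ have by chance never tried $s_1$. When $\theta_1<u_2$ and $u_1$ is large, late learners supply most of the visits to $z_2$.

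These visits give the agents in role 2 so much experience that they seldom try $c_2$. As a result, a typical agent in role 1 ceases to reach $z_3$. That node is visited mainly by the few late learners, who visit it many times and therefore seldom try $c_3$. The per capita number of visits to $z_4$, summed over all periods, is then finite and small. Most agents in role 3 never move, and the initial inclination to stop is never corrected. □

Theorem 3 makes this precise and gives a lower bound on the learning time of finite populations. Theorem 4 shows that $\theta_1=u_2$ is the exact threshold for such a trap to be possible in this game. Thus, making player 1 initially *more* inclined to stop can lead the whole population to continue.

These results bear on the choice between two ways of reducing experimentation. Jehiel and Samet [8] keep its probability constant. Pak and Xu argue that it should fall with a player's experience at a node and not with calendar time. In a large population, experience can become concentrated in a few hands, and this is what defeats the CPR rule. A slowly decreasing calendar schedule has no such weakness (Theorem 7).

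The closest related work concerns steady states of Bayesian learning. Fudenberg and He [4] obtain the SPNE outcome, under conditions on priors, payoffs and patience, when no player moves twice on a path. They give a counterexample with repeated moves, which they adapt from work of Li and Pan. They also observe that a few unlucky senders can account for nearly all uses of a signal. Fudenberg and Levine [5] and Clark, Fudenberg, and He [3] give examples in which too little is learned about rarely reached nodes. These models have a constant inflow of newcomers, and their agents may optimally stop experimenting. Our agents live forever and try every action infinitely often at any node they keep reaching. In an evolutionary model with a separate population at each node, Hart [6] finds that large populations favor backward induction.

The heavy tail that we exploit is known for a single urn with fixed payoffs. There the rescaled number of draws of the inferior color has a limit law built from gamma variables (Athreya and Karlin [1], Janson [7]). In our notation, its mean is finite exactly when $\theta_1>u_2$. This tail does not change what a single learner eventually does. Our contribution is to show that it can change what a population eventually does.

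Section 2 sets up the population model. Section 3 proves the two main theorems. Section 4 gives three settings in which convergence survives, and Section 5 concludes.

## 2 The Model

Let $\Gamma$ be the class of finite perfect-information games, without chance moves, in which any two outcomes that tie for one player tie for all. Each subgame of such a game has a unique SPNE payoff vector. Write $A_z$ for the actions at node $z$, and $u(a)$ for the mover's SPNE payoff in the subgame following $a$. An action is *optimal* if it maximizes $u(a)$ over $A_z$. The SPNE paths are those that consist of optimal actions.

Each player role is filled by $M$ agents, where $1\le M\le\infty$. An agent's *record* at $z$ lists the actions she has taken there and the payoffs she received in those periods. Her rule specifies the probability $p_t(a)$ with which she chooses $a\in A_z$ if $z$ is reached in period $t$. The rule is *experience-based* if this probability depends only on her record at $z$. We write $N_t(a)$ for the number of times she has played $a$ through period $t$.

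If $M<\infty$, the agents are divided in each period into $M$ matches, uniformly at random and independently of the past. Pak and Xu study $M=1$.

If $M=\infty$, the state is a distribution of records for each role. The next period's distributions are obtained by drawing one agent independently from each role, letting them play, and updating their records. We follow a representative agent in each role, who meets fresh independent opponents in every period.

Let $\mathscr F_t$ be the history through period $t$, of all agents if $M<\infty$ and of the representative agents otherwise. Let $\langle W\rangle$ be the average of an individual quantity $W$ over the relevant population. For $M=\infty$, this is the deterministic number $E[W]$. In both cases, given $\mathscr F_{t-1}$, an agent's opponents are independent draws from their populations. By symmetry, $E[\langle W\rangle;B]=E[W;B]$ for any event $B$ determined by population averages. Finally, $\pi_t^M$ is the probability that a given match follows a SPNE path in period $t$.

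The following are node-by-node forms of Pak and Xu's two assumptions. They are required to hold almost surely (a.s.), whatever process generates the agent's visits and payoffs.

**Assumption 1.** If an agent visits $z$ infinitely often, she plays every $a\in A_z$ infinitely often.

**Assumption 2.** If, in addition, the fraction of her plays of $a$ that pay $u(a)$ tends to one for every $a\in A_z$, then $p_t(a)\to0$ for every non-optimal $a\in A_z$.

We often use Lévy's extension of the Borel–Cantelli lemmas ([12], Theorem 12.15). If $B_t\in\mathscr F_t$, then a.s. $B_t$ occurs infinitely often if and only if $\sum_tP(B_t\mid\mathscr F_{t-1})=\infty$. In that case,
$$\frac{\sum_{s\le t}\mathbb 1(B_s)}{\sum_{s\le t}P(B_s\mid\mathscr F_{s-1})}\to1 .$$
In particular, suppose $a$ is played infinitely often and the conditional probability that it pays $u(a)$, when played, tends to one. Then so does the fraction of its plays that pay $u(a)$.

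**Example 2 (CPR Rule).** Suppose all payoffs are strictly positive. The propensity $X_t(a)$ is an initial value $X_1(a)>0$ plus the payoffs the agent received in the periods before $t$ in which she played $a$. Her choice probabilities are
$$p_t(a)=\frac{X_t(a)}{\sum_{a'\in A_z}X_t(a')}.$$
All agents in a role have the same initial propensities. □

The next lemma is a form of a standard property of this urn scheme (compare [1], [2]). Let $X^{[j]}(a)$ be the propensity of $a$ just before its $j$-th play, and put
$$H_t(a)=\sum_{j\le N_t(a)}\frac1{X^{[j]}(a)}.$$

**Lemma 1.** *Under the CPR rule, $H_t(a)-H_t(a')$ converges a.s. to a finite limit for all $a,a'\in A_z$. Moreover, the rule satisfies Assumptions 1 and 2.*

*Proof.* At a visit to $z$, the expected increment of $H(a)$ is the reciprocal of the total propensity at $z$, which does not depend on $a$. So the difference is a martingale. Since $X^{[j]}(a)$ lies between two positive constant multiples of $j$, the sum of its squared increments is bounded by a constant. Hence it converges.

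If $z$ is visited infinitely often, then some $H_t(a)$ diverges, so all of them do. This gives Assumption 1. Under the hypothesis of Assumption 2, $X^{[j]}(a)\sim ju(a)$, so $H_t(a)\sim\log N_t(a)/u(a)$. Therefore $\log N_t(a)/\log N_t(a')\to u(a)/u(a')$. It follows that $X_t(a)/X_t(a')\to0$ whenever $u(a)<u(a')$. □

## 3 Main Results

Throughout this section, the game is $\mathscr G^*$ and every agent uses the CPR rule. We first construct the trap and then show that it disappears above the threshold. Write
$$\theta_k=X_1(s_k),\qquad b_k=X_1(c_k),$$
$$r_t=\langle p_t(c_1)\rangle,\qquad \beta_t=\langle p_t(c_2)\rangle,\qquad \gamma_t=\langle p_t(c_4)\rangle .$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.1 Failure of Convergence

Population averages can be dominated by rare histories, so we need moment bounds in addition to almost sure limits. The following lemma supplies them.

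**Lemma 2.** *Consider an agent who moves at $z_k$, and write $Y_t=X_t(c_k)$. Let $F_t>0$ be $\mathscr F_{t-1}$-measurable, with $F_1$ constant and $F_{t+1}=F_t$ unless she plays $c_k$ in period $t$. Suppose that, for constants $0<\kappa<\theta_k$ and $D\ge0$,*
$$E\left[\frac{F_{t+1}}{F_t}\;\middle|\;\mathscr F_{t-1},\ \text{she plays }c_k\text{ in period }t\right]\le1+\frac{\kappa}{Y_t}+\frac D{Y_t^2}.$$
*Let $F^{(n)}$ be the value of $F$ just after her $n$-th visit to $z_k$, or its final value if there are fewer visits, with $F^{(0)}=F_1$. Then*
$$E[F^{(n)}]\le CF_1(n+1)^{\kappa/u_k}.$$
*The constant depends only on $\kappa,D,b_k,\theta_k$ and the payoffs, and it remains valid when $\theta_k$ is increased.*

*Proof.* Let
$$G_t=\prod_{j=0}^{N_{t-1}(s_k)-1}\left(1-\frac{\kappa}{\theta_k+ju_k}\right).$$
Let $Q_t$ be the product of $1+D/Y_s^2$ over the periods $s<t$ in which she played $c_k$. Each such play adds at least $u_4$ to $Y$, so $Q_t\le C$.

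Put $S_t=X_t(s_k)$. At a visit, the expected factor by which $F_tG_t/Q_t$ changes is at most
$$\frac{Y_t}{S_t+Y_t}\left(1+\frac\kappa{Y_t}\right)+\frac{S_t}{S_t+Y_t}\left(1-\frac\kappa{S_t}\right)=1. \tag{1}$$
Thus $F_tG_t/Q_t$ is a nonnegative supermartingale. After at most $n$ visits, $G_t\ge c(n+1)^{-\kappa/u_k}$, and each factor of $G_t$ is increasing in $\theta_k$. Optional stopping gives the result. □

We now state the main theorem. The SPNE payoff $u_5$ may be arbitrarily large, so the resulting loss may be too.

**Theorem 3.** *Fix $0<\theta_1<u_2$ and $K\ge1$. There are $b_1>0$ and payoffs $u_1,u_3,u_4$, with $u_1>u_2>u_3>u_4>0$, that have the following property. For all $u_5>u_1$, all $b_2,b_3,b_4>0$ and all $\varepsilon\in(0,1)$, there are $L$ and $M_0$ such that, whenever $\theta_2,\theta_3,\theta_4\ge L$:*

*(i) If $M=\infty$, the probability that $s_1$ is played tends to one, and $\sum_{t=1}^\infty\pi_t^\infty\le\varepsilon$.*

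*(ii) If $M_0\le M<\infty$, the probability that a given agent takes part in at least one SPNE play during the first $M^K$ periods is at most $\varepsilon$.*

*Proof.* Choose $\alpha,\eta_0\in(0,1)$ with $\alpha(1-\eta_0)u_2>\theta_1$. By concavity, $y\big((1+u_2/y)^\alpha-1\big)$ increases to $\alpha u_2$ as $y\to\infty$. So we can choose $b_1$ such that
$$(1-\eta_0)\big((1+u_2/y)^\alpha-1\big)\ge\theta_1/y\quad\text{for all }y\ge b_1. \tag{2}$$
Set
$$\lambda=\frac{1-\alpha}{16K},\qquad h=\frac{\theta_1}{4u_2},\qquad \nu=\frac{h\lambda}4,$$
and take any positive payoffs satisfying
$$u_1\ge\frac{8u_2}\lambda,\qquad u_3\le\frac{u_2}4,\qquad u_4\le\frac{\nu u_3}8. \tag{3}$$
Given $u_5$, put $\eta=\min\{\eta_0,u_4/u_5\}$. Assume $L\ge\max\{8u_3,\,2b_4/\eta\}$. The constants below do not depend on $M,L,\theta_2,\theta_3$ or $\theta_4$.

For an agent in role 1, define
$$W_t=X_t(c_1)^\alpha\,\mathbb 1\big(N_{t-1}(s_1)=0\big),\qquad V_t=\langle W_t\rangle .$$
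Let $\tau$ be the first period $t\le M^K$ in which one of the following conditions fails, with $\tau=\infty$ if there is none:

- (a) $V_t\ge b_1^\alpha/2$, or else $t>M^{1/4}$;
- (b) $\beta_t\le\eta t^{-\lambda}$;
- (c) $\gamma_t\le\eta$.

These conditions are determined by population averages at the start of period $t$. When $M=\infty$, powers of $M$ are read as $\infty$, and $\tau$ is deterministic.

Halt all play at the start of period $\rho=\min\{\tau,\lfloor M^K\rfloor+1\}$, and call the periods $t<\rho$ *regular*. Steps 1–4 concern this halted process. By (c) and $\eta u_5\le u_4$, in a regular period
$$\text{the conditional mean payoffs from }c_1,c_2,c_3\text{ are at most }2u_2,\ 2u_3,\ 2u_4. \tag{4}$$
We bound the probability that each of (a), (b) and (c) fails at $\tau$.

*Step 1: Late learners persist.* Consider, in a regular period, an agent who has never played $s_1$ and has $X_t(c_1)=y$. She plays $c_1$ with probability $y/(y+\theta_1)$, and then receives $u_2$ with probability at least $1-\eta_0$. By (2),
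$$E[W_{t+1}\mid\mathscr F_{t-1}]\ge\frac y{y+\theta_1}\Big(\eta_0y^\alpha+(1-\eta_0)(y+u_2)^\alpha\Big)\ge y^\alpha .$$
So $V_t$ is a submartingale with $V_1=b_1^\alpha$. If $M=\infty$, it is nondecreasing, and (a) cannot fail at $\tau$.

Suppose $M<\infty$, and condition on $\mathscr F_{t-1}$. Two distinct agents in role 1 draw their opponents without replacement from each of the other two roles. For each role, this differs from drawing with replacement by $1/M$ in total variation. The joint law of their values of $W_{t+1}$ is therefore within $2/M$ of the product of its marginals. Since $0\le W_{t+1}\le Ct$, we get
$$\operatorname{Var}(V_{t+1}\mid\mathscr F_{t-1})\le Ct^2/M.$$
Kolmogorov's inequality for the martingale part of $V$, over $t\le M^{1/4}$, gives
$$P\big(\text{(a) fails at }\tau\big)\le CM^{-1/4}. \tag{5}$$

In a regular period $t\le M^{1/4}$, the share of agents who have never played $s_1$ is at least $V_t/(b_1+tu_5)^\alpha\ge ct^{-\alpha}$. Each of them continues with probability at least $b_1/(b_1+\theta_1)$. Hence $r_t\ge ct^{-\alpha}$. Every regular $t$ satisfies $t^{1/(4K)}\le\min\{t,M^{1/4}\}$, so
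$$\sum_{s\le t}r_s\ge c\,t^{(1-\alpha)/(4K)}=c\,t^{4\lambda}\quad\text{for every regular }t. \tag{6}$$

*Step 2: Role 2 learns to stop quickly.* Consider an agent in role 2 with total propensity $T$ and $p=p_t(c_2)$. Let $\xi$ be his payoff if he continues. The expected change in $p$ at a visit is
$$p(1-p)\left(E\Big[\frac{\xi}{T+\xi}\Big]-\frac{u_2}{T+u_2}\right).$$
This is nonpositive by Jensen's inequality, since $E[\xi]\le2u_3\le u_2$. So $p_t(c_2)$ and $\beta_t$ are nonnegative supermartingales. In particular, $E[\beta_t]\le b_2/L$.

Let $t\ge2$. By (6), on $\{\rho\ge t\}$ we have $\sum_{s<t}r_s\ge R$, where $R=ct^{4\lambda}$. Let $J_t$ be the number of his visits before period $t$. In a regular period $s$ he is reached with conditional probability $r_s$, so
$$\exp\Big((1-e^{-1})\sum_{s<\min\{t,\rho\}}r_s-J_t\Big)$$
is a supermartingale. With $n=\lceil R/2\rceil$, this gives $P(J_t<n,\ \rho\ge t)\le e^{-R/8}$.

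By (4), Lemma 2 applies with $F_t=X_t(c_2)$ and $\kappa=2u_3$. By (3), it gives $E[F^{(n)}]\le Cn^{1/2}$. After $n$ visits, his total propensity is at least $nu_4$. Optional stopping just after the $n$-th visit therefore yields $E[p_t(c_2);J_t\ge n]\le Cn^{-1/2}$. Combining these bounds, and enlarging $C$ to cover $t=1$,
$$E[\beta_t;\ \rho\ge t]\le\min\{b_2/L,\ Ct^{-2\lambda}\}.$$

If (b) fails at $\tau\in[2^j,2^{j+1})$, then $\rho\ge2^j$ and $\sup_{t\ge2^j}\beta_t>\eta2^{-(j+1)\lambda}$. The maximal inequality for nonnegative supermartingales gives
$$P\big(\text{(b) fails at }\tau\big)\le\frac1\eta\sum_{j\ge0}2^{(j+1)\lambda}\min\{b_2/L,\ C2^{-2j\lambda}\}. \tag{7}$$
The right side tends to zero as $L\to\infty$, by dominated convergence.

*Step 3: Few agents reach $z_3$ often.* Consider an agent in role 1, and write $Y_t=X_t(c_1)$. Since $h<1$, we have $(1+\xi/Y_t)^h\le1+h\xi/Y_t$. By (4), Lemma 2 applies to $F_t=Y_t^h$ with $\kappa=2hu_2=\theta_1/2$. Using (3), we obtain
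$$E[Y_t^h]\le Ct^{h\lambda/4}. \tag{8}$$

In a regular period $t$, her total propensity at $z_1$ is at least $ct$. So she reaches $z_3$ with conditional probability $p_t(c_1)\beta_t\le CY_tt^{-1-\lambda}$. Since $Y_t$ is nondecreasing, the probability that she reaches $z_3$ at some time in $[2^j,2^{j+1})$ is at most
$$P\big(Y_{2^{j+1}}>2^{j\lambda/2}\big)+\sum_{2^j\le t<2^{j+1}}C2^{j\lambda/2}t^{-1-\lambda}\le C2^{-j\nu}+C2^{-j\lambda/2}\le C2^{-j\nu}.$$
Let $J$ be her total number of visits to $z_3$. The $n$-th visit cannot occur before period $n$, so summing over $j$ gives
$$P(J\ge n)\le Cn^{-\nu}. \tag{9}$$

*Step 4: Role 3 is almost never reached.* Let $Z^{(n)}$ be the same agent's propensity for $c_3$ after $n$ visits to $z_3$, with the convention of Lemma 2. By (4), that lemma applies to $F_t=X_t(c_3)^2$ with $\kappa=4u_4$ and $D=u_5^2$. By (3),
$$E\big[(Z^{(n)})^2\big]\le C(n+1)^{\nu/2}.$$
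At visit $n+1$, she plays $c_3$ with probability at most $Z^{(n)}/(L+nu_4)$. By the Cauchy–Schwarz inequality and (9), her expected total number of plays of $c_3$ is at most
$$\sum_{n\ge0}\frac{E[Z^{(n)};\,J\ge n+1]}{L+nu_4}\le C\sum_{n\ge0}\frac{(n+1)^{-\nu/4}}{L+nu_4}=:\delta(L). \tag{10}$$
The series converges, and $\delta(L)\to0$ as $L\to\infty$.

By symmetry, an agent in any role takes part in an expected number of at most $\delta(L)$ matches that reach $z_4$. So the expected share of role 3 agents who ever move is at most $\delta(L)$. An agent who has not moved has $p_t(c_4)\le b_4/L\le\eta/2$. Thus (c) can fail only if the share who have moved exceeds $\eta/2$. Markov's inequality gives
$$P\big(\text{(c) fails at }\tau\big)\le2\delta(L)/\eta. \tag{11}$$

*Conclusion.* By (5), (7) and (11), we can choose $L$ and $M_0$ so that $\delta(L)\le\varepsilon/2$ and $P(\tau<\infty)\le\varepsilon/2$ for all $M_0\le M\le\infty$. Every SPNE play reaches $z_4$, so the probability in (ii) is at most $P(\tau<\infty)+\delta(L)\le\varepsilon$.

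If $M=\infty$, then $\tau$ is deterministic, and hence $\tau=\infty$. The halted process is then the original one, and (10) gives $\sum_t\pi_t^\infty\le\varepsilon$. Finally, by (8),
$$r_t\le E[p_t(c_1)^h]\le Ct^{h\lambda/4-h}\to0 .$$
This proves (i). □

We have not optimized the constants. For a concrete case with $K=1$, take $\theta_1=b_1=1$ and $\alpha=\eta_0=1/2$. Then (2) and (3) hold for
$$(u_1,u_2,u_3,u_4)=(2048,\ 8,\ 2,\ 2^{-14}).$$

The initial inclination to stop can also be built into the tree. In this case, take $b_2=b_3=b_4=1$ and an integer $L$, and replace each of $s_2,s_3,s_4$ by $L$ identical copies with initial propensity one. The total propensity of the copies evolves like that of the original action. So the failure also occurs in a game in $\Gamma$ in which *every* action starts with propensity one.

### 3.2 The Threshold

Theorem 3 allows any $\theta_1<u_2$. The next theorem shows that no trap exists when the inequality is reversed, however strongly the agents lean toward stopping at the later nodes. The main difficulty is that role 2 meets a selected sample of role 1, namely those who play $c_1$. We must show that this sample also learns to play correctly at $z_3$.

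**Theorem 4.** *Let $M=\infty$ and $\theta_1>u_2$. Then $\pi_t^\infty\to1$ in $\mathscr G^*$, for all payoffs ordered as in Example 1 and all positive values of the other initial propensities.*

*Proof.* Let $q=u_2/u_1$, and write $Y_t=X_t(c_1)$ for the representative agent in role 1. Her total propensity at $z_1$ lies between $ct$ and $Ct$.

Let $B$ be the event that her total payoff from her first $n$ plays of $c_1$, minus $nu_2$, is bounded below in $n$. On $B$,
$$H_t(c_1)\le\frac{\log N_t(c_1)}{u_2}+O(1),\qquad H_t(s_1)=\frac{\log N_t(s_1)}{u_1}+O(1).$$
By Lemma 1, $\liminf N_t(c_1)/N_t(s_1)^q>0$. One of the two counts is at least $t/2$, so
$$\liminf_{t\to\infty}t^{1-q}p_t(c_1)>0\quad\text{a.s. on }B. \tag{12}$$

*Step 1: $\sum_tt^{q-1}\beta_t=\infty$.* By Assumption 1, she plays $c_1$ infinitely often, so $\sum_tr_t=\infty$. The representative agent in role 2 is therefore reached infinitely often and plays $c_2$ infinitely often. Hence
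$$\sum_tr_t\beta_t=\infty. \tag{13}$$

Suppose $\sum_tt^{q-1}\beta_t<\infty$, so that also $\sum_t\beta_t/t<\infty$. Define $G_t$ as in Lemma 2, at node $z_1$ and with $\kappa=u_2<\theta_1$. The mean payoff from $c_1$ is at most $u_2+\beta_tu_5$, so the calculation in (1) gives
$$E[Y_{t+1}G_{t+1}\mid\mathscr F_{t-1}]\le Y_tG_t(1+C\beta_t/t).$$
Thus $E[Y_tG_t]$ is bounded. Since $G_t\ge ct^{-q}$, we get $r_t\le Ct^{q-1}$. This contradicts (13).

*Step 2: Each agent learns at $z_3$ and $z_4$.* If the agent in role 1 visits $z_3$ only finitely often, then $B$ occurs. By (12) and Step 1, this implies $\sum_tp_t(c_1)\beta_t=\infty$, and Lévy's lemma then gives infinitely many visits. So she visits $z_3$ infinitely often a.s., and she plays $c_3$ infinitely often.

It follows that the probabilities of reaching $z_4$ have an infinite sum. The agent in role 3 is reached with these probabilities regardless of his past, so he moves infinitely often. Assumption 2 at $z_4$ gives $\gamma_t\to1$. Assumption 2 at $z_3$ then gives $p_t(s_3)\to0$ a.s.

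Consequently, the fraction of visits to $z_3$ that pay $u_5$ tends to one, and $B$ has probability one. By (12) and Fatou's lemma,
$$r_t\ge ct^{q-1}\quad\text{for all large }t. \tag{14}$$

*Step 3: The selected sample also learns.* Choose $m>1$ such that
$$mu_2<\theta_1,\qquad m(u_5-u_2)<u_5-u_3 .$$
We show that Lemma 2 applies at $z_1$ to $F_t=Y_t^m\,p_t(s_3)$, with $\kappa=mu_2$. This process changes only when she plays $c_1$.

Drop time subscripts, and write $p=p(s_3)$ and $T=X(s_3)+X(c_3)$. Every payoff added to $T$ is also added to $Y$, so $T\le Y+C$. If she plays $c_1$ and player 2 stops, $F$ is multiplied by $(1+u_2/Y)^m$. If she reaches $z_3$, its expected multiplier is
$$p\Big(1+\frac{u_3}Y\Big)^m\frac{1+u_3/(pT)}{1+u_3/T}+(1-p)\,E\left[\frac{(1+\xi/Y)^m}{1+\xi/T}\right],$$
where $\xi=u_5$ with probability $\gamma_t$ and $\xi=u_4$ otherwise. With $\omega=(1-p)/(1+u_3/T)\in[0,1]$, this equals
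$$(1-\omega)\Big(1+\frac{u_3}Y\Big)^m+\omega\,E\left[\Big(1+\frac\xi Y\Big)^m\frac{T+u_3}{T+\xi}\right]. \tag{15}$$

Put $w=1/(T+u_5)$. Then $1/Y\le Cw$ and $w\ge1/Y-C/Y^2$. When $\xi=u_5$, the expression inside the expectation in (15) is at most $1+mu_5/Y+C/Y^2-(u_5-u_3)w$. When $\xi=u_4$, it is at most $1+Cw$. The expectation is therefore at most
$$1+\frac{mu_5}Y+\frac C{Y^2}-\big(\gamma_t(u_5-u_3)-C(1-\gamma_t)\big)w .$$
For large $t$, the coefficient in parentheses exceeds $m(u_5-u_2)$. The bound is then at most $1+mu_2/Y+D/Y^2$ for a constant $D$. The terms $(1+u_2/Y)^m$ and $(1+u_3/Y)^m$ satisfy a bound of the same form. In the finitely many earlier periods, both $Y$ and the multiplier are bounded, so we can cover them by enlarging $D$.

Lemma 2 now gives $E[Y_t^mp_t(s_3)]\le Ct^{mq}$. By Hölder's inequality and Step 2,
$$E[Y_tp_t(s_3)]\le\big(E[Y_t^mp_t(s_3)]\big)^{1/m}\big(E[p_t(s_3)]\big)^{1-1/m}=o(t^q).$$
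Together with (14), this yields
$$\frac{E[p_t(c_1)p_t(s_3)]}{r_t}\to0. \tag{16}$$

*Step 4: Conclusion.* The ratio in (16) is the probability that an agent who plays $c_2$ is answered by $s_3$. Since also $\gamma_t\to1$, the probability that $c_2$ pays $u_5$ tends to one. Assumption 2 gives $\beta_t\to1$. Then $c_1$ pays $u_5$ with conditional probability $\beta_tp_t(c_3)\gamma_t\to1$, so $p_t(c_1)\to1$ a.s. Therefore
$$\pi_t^\infty=\beta_t\gamma_tE[p_t(c_1)p_t(c_3)]\to1 .\qquad\square$$

The proof of (13) does not use $\theta_1>u_2$. So in the trap of Theorem 3(i), an agent's number of visits to $z_3$ has infinite mean, although it is a.s. finite by (9). This is where Pak and Xu's induction breaks down. A node can be reached infinitely often per capita while almost no individual reaches it infinitely often.

## 4 Examples of Convergence

We give three settings in which the SPNE is still learned. The first two proofs adapt Pak and Xu's induction, and they allow the agents in a role to use different rules, drawn independently from a common distribution at the outset. The third adapts Jehiel and Samet's argument.

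### 4.1 Finite Populations

The delay in Theorem 3(ii) always ends.

**Theorem 5.** *Let $\mathscr G\in\Gamma$ and $M<\infty$. If all rules are experience-based and satisfy Assumptions 1 and 2, then $\pi_t^M\to1$.*

*Proof.* Call an agent together with one of her nodes a *pair*, and call a non-optimal choice an *error*. We claim that, a.s., the error probability of every pair that is visited infinitely often tends to zero. We argue by induction from the end of the tree.

Consider such a pair at $z$, and let $a\in A_z$. The agent plays $a$ infinitely often. There are finitely many pairs below $z$. Those visited finitely often make finitely many errors. By the induction hypothesis and Lévy's lemma, each of the others errs in a vanishing fraction of the matches in which she plays $a$. So the fraction of her plays of $a$ that pay $u(a)$ tends to one. Assumption 2 proves the claim.

Given $\mathscr F_{t-1}$, the probability of an error in period $t$ is at most the sum, over pairs, of the visit probability times the error probability. For a pair visited finitely often, the first factor tends to zero by Lévy's lemma. For any other pair, the second factor does. Bounded convergence completes the proof. □

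### 4.2 Consecutive Moves

In $\mathscr G^*$, player 1 moves again after another player has moved. Every counterexample must have this feature.

**Theorem 6.** *Let $\mathscr G\in\Gamma$ and $M=\infty$. Suppose that each player's moves are consecutive on every path. If all rules are experience-based and satisfy Assumptions 1 and 2, then $\pi_t^\infty\to1$.*

*Proof.* We first show that each representative agent a.s. visits each of her nodes infinitely often. This holds at the root. Suppose it holds at $z$, and let $a\in A_z$ lead to a decision node $z'$. By Assumption 1, the owner of $z$ plays $a$ infinitely often. This settles the case in which she also owns $z'$. Otherwise, it shows that the probabilities of reaching $z'$ have an infinite sum. The owner of $z'$ has not moved earlier on the path, so he is reached with these probabilities regardless of his past. Lévy's lemma completes the induction.

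Next we show that $p_t(a)\to0$ a.s. for every non-optimal $a$. Suppose this holds at all nodes below $z$. An opponent who moves after $z$ has not moved before $z$. Conditional on $z$ being reached, he is therefore still an unbiased draw from his population. So, after any action at $z$, the conditional probability of a later error is at most a finite sum of terms $p_t(a')$ and $\langle p_t(a')\rangle$, with $a'$ non-optimal and below $z$. This sum tends to zero, and Assumption 2 applies at $z$.

Finally, $1-\pi_t^\infty$ is at most the sum of $E[p_t(a)]$ over all non-optimal $a$, which tends to zero. □

### 4.3 Calendar-Time Experimentation

Let $\varepsilon_t=1/\log(t+2)$. Under the *calendar rule*, an agent who moves in period $t$ experiments with probability $\varepsilon_t$, choosing uniformly among her actions. Otherwise she takes her *greedy* action, the one with the highest average past payoff. Untried actions are valued at zero, and ties are broken in a fixed order.

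**Theorem 7.** *Let $\mathscr G\in\Gamma$. If all agents use the calendar rule, then*
$$\sup_{1\le M\le\infty}(1-\pi_t^M)=O(1/\log t).$$

*Proof.* Let $d$ be the depth of the tree and $\bar A$ the largest number of actions at a node. Put $\ell_t=(\varepsilon_t/\bar A)^d$. Let $f_t(z)$ be the supremum over $M$ of the probability that a given agent's greedy action at $z$ is non-optimal in period $t$. We show by induction that $f_t(z)$ decays polynomially.

Suppose $f_t(z')=O(t^{-\sigma})$ at every decision node $z'$ below $z$, where $0<\sigma<1$. Fix an agent and $a\in A_z$. By Chebyshev's inequality, a supermartingale that starts at zero and has bounded increments exceeds $t^{3/4}$ at time $t$ with probability $O(t^{-1/2})$. Hence the following three statements hold outside an event of probability $O(t^{-\sigma/2})$, uniformly in $M$.

First, $N_t(a)\ge t\ell_t-t^{3/4}$. This is because she plays $a$ with conditional probability at least $\ell_t$ in each period $s\le t$.

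Second, at most $t^{3/4}+d\sqrt t+d\varepsilon_{\sqrt t}N_t(a)$ of these plays are followed by an experiment in the same match. This is because a play in period $s$ is so followed with conditional probability at most $d\varepsilon_s$.

Third, there are at most $t^{1-\sigma/2}$ periods $s\le t$ in which some member of her match has a non-optimal greedy action below $z$. This follows from Markov's inequality, since the expected number of such periods is $O(t^{1-\sigma})$.

All her other plays of $a$ pay $u(a)$. So her sample average is $u(a)+o(1)$, uniformly in $M$. Applying this to every $a\in A_z$ gives $f_{t+1}(z)=O(t^{-\sigma/2})$. The theorem follows from $1-\pi_t^M\le d\varepsilon_t+\sum_zf_t(z)$. □

## 5 Concluding Remarks

Pak and Xu's two conditions, imposed node by node on experience-based rules, guarantee convergence to a SPNE for games in $\Gamma$ in every finite population. They do so for a continuum when each player's moves are consecutive. A single returning player is enough to break the result, even with common payoffs and identical CPR learners in each role. Moreover, no fixed power of the population size bounds the learning time across all four-move games and initial propensities.

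Our threshold result concerns the family $\mathscr G^*$ and leaves out the boundary case $\theta_1=u_2$. We have not determined whether two players suffice for a counterexample, or whether large initial propensities restore convergence in every game. It is also open whether a continuum of identical agents can fail under Pak and Xu's simple recollection or sample averaging rules.
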